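# Learning from Examples and Membership Queries with Stochastic Determinations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A determination tree tells a learner which hidden attributes lie between the inputs and the target. When the attributes are deterministic, this knowledge makes learning from examples and membership queries tractable. We study the stochastic case, where the tree is a Bayesian network and a query returns one sample of the root. Suppose that the tree is binary, with $n$ leaves, Strahler number $s\le\log n$, and at most $r$ values per attribute. We give an algorithm that works for all input distributions and all conditional probability tables, in time $(2+r/s)^{O(s)}$ times a polynomial. This is polynomial when $r=O(\log n)$. For Boolean attributes we also obtain polynomial time with unbounded fan-in, over any basis of gates that remains learnable when noise is added to the wires. We then show that an exponent linear in $s$ is necessary unless arbitrary Boolean formulas are learnable. Under a standard cryptographic assumption, polynomial time is impossible as soon as $r$ grows faster than $\log^2 n$. Knowing the tree and being able to experiment are therefore not sufficient for efficient learning in stochastic domains.

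**Keywords:** determinations, tree-structured bias, Bayesian networks, hidden variables, queries, Strahler number, pac-learning

## 1. Introduction

Prior knowledge often takes the form of a diagram that says which quantities depend on which others. Tadepalli and Russell (1998) showed how to exploit such a diagram when it is a tree of deterministic Boolean attributes. For each hidden attribute, their algorithm finds a *distinguishing assignment*, which is an experimental context where the root reveals that attribute. The functions at the nodes can then be learned separately. They also showed that learning becomes cryptographically hard when the tree is replaced by a directed acyclic graph.

In their conclusions they proposed a stochastic version of the problem, in which the children of an attribute determine only its distribution. They left open the computational complexity of learning these tree-structured Bayesian networks with membership queries, and suggested that their method might extend to them.

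There are good reasons to expect an efficient algorithm. Deterministic tree automata can be learned with queries, and so can weighted tree automata when a query returns an exact value (Habrard & Oncina, 2006; Marušić & Worrell, 2015). A stochastic tree is a weighted tree automaton, and repeating an experiment gives its value to any inverse-polynomial accuracy.

We show that the answer depends on the number of values of the hidden attributes and on the shape of the tree. The relevant measure of shape is the Strahler number $s$. It is 1 for a chain and $\log n$ for a complete binary tree.

1. **Upper bound (Theorem 2).** Every binary stochastic determination tree can be learned from polynomially many examples and polynomially many distinct experiments. Each experiment is repeated $(2+r/s)^{O(s)}$ times a polynomial. No assumption is made about the input distribution or the conditional probability tables. The total time is polynomial if $r=O(\log n)$, and is always quasi-polynomial.

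2. **Arbitrary bases (Theorem 3).** For Boolean attributes, a learner for single gates with noisy wires can be converted into a polynomial-time learner for trees of any depth and fan-in. This covers explicit tables, noisy-OR gates, symmetric gates, and logistic gates with polynomially bounded real weights.

3. **Lower bound (Theorems 5 and 6).** For each fixed $s$, a polynomial-time learner needs a number of queries whose exponent in $r$ is at least $s/5$, unless Boolean formulas are learnable. The optimal exponent is thus $\Theta(s)$. If there are pseudorandom functions in $\mathrm{NC}^1$, no polynomial-time learner handles $r=\omega(\log^2 n)$.

Section 2 explains the obstacle with an example. Sections 3 and 4 define the problem. Section 5 develops a quantitative replacement for distinguishing assignments, and Section 6 gives the algorithm and its analysis. Section 7 treats arbitrary bases, and Section 8 gives the lower bounds. Sections 9 and 10 discuss related work and open questions.

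## 2. Redundancy and Spot Checks: A Motivating Example

Consider a controller with three identical units that vote on a decision. In normal operation they all receive the same data. A supervisor compares checksums of their data and shuts the controller down if they differ.

To observe the first unit in isolation, an experimenter must make the other two disagree. She must therefore give them different data. If the checksum is deterministic, she can look for different data with the same checksum, and this gives her a distinguishing assignment. Now suppose that the checksum function is drawn at random on each run. Every such experiment then survives with only a small probability $\gamma$, and must be repeated about $1/\gamma$ times.

Next, let each unit be a controller of the same kind. Isolating a component that is $s$ levels down requires passing about $s$ independent checks. The device has size about $3^s$, while the experiment costs about $\gamma^{-s}$. Each component is almost invisible, although together they determine the output with certainty in normal operation.

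Section 8 turns this example into a lower bound. Section 6 shows that no tree is substantially worse.

## 3. Learning from Examples and Membership Queries

A target is a function $f:X\to[0,1]$, where $X$ is the set of assignments to $n$ input attributes. The oracle EXAMPLE draws $x$ from an unknown distribution $D$ and returns it with a random bit of mean $f(x)$. The oracle MEMBER takes any $x$ and returns a fresh random bit of mean $f(x)$. Logarithms are to base 2.

The following definition adds queries to the probabilistic concept model of Kearns and Schapire (1994).

*Definition 1.* An algorithm *learns* a class of targets if, for every target $f$ in the class, every $D$, and all $\epsilon,\delta\in(0,1)$, it outputs with probability at least $1-\delta$ a hypothesis $h$ such that
$$\Pr_{x\sim D}\big[\,|h(x)-f(x)|>\epsilon\,\big]\le\epsilon .$$
The hypothesis must be computable without the oracles, within the time bound of the algorithm.

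For Boolean targets and polynomial time, this is *pwm-prediction*, that is, pac-prediction with membership queries.

Our algorithms revise a hypothesis whenever they are shown an input on which it is inaccurate. We find such inputs in the standard way (Angluin, 1988).

**LEMMA 1** *Suppose that a procedure produces at most $M+1$ hypotheses, each with an associated set of bad inputs. Test each on $\lceil\epsilon^{-1}\ln(2(M+1)/\delta)\rceil$ fresh inputs from $D$. With probability at least $1-\delta/2$, every hypothesis whose bad set has probability more than $\epsilon$ meets a bad input in its test.*

**Proof:** A test of size $m$ misses such a set with probability at most $e^{-\epsilon m}$. Sum over the hypotheses. □

## 4. Stochastic Tree-Structured Bias

*Definition 2.* A *stochastic determination tree* is a rooted tree $T$ with $n\ge2$ leaves, in which each internal node has at least two children. Each node carries an attribute with at most $r$ values, and the attribute at the root is Boolean. The leaves carry the inputs. Given the inputs, the other attributes are drawn from the bottom up. Each is drawn, using independent randomness, from a distribution that depends only on the values of its children. The target $f(x)$ is the probability that the root is 1.

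The learner is given $T$, the domains of the inputs, and $r$. It can neither observe nor set the intermediate attributes. Except in Section 7, we take $T$ to be binary. A node of fan-in $k$ can be replaced by binary nodes that collect the values of its children, at the cost of replacing $r$ by $r^{k-1}$.

*Definition 3.* The *Strahler number* of a leaf is 0. If the children of a node have different Strahler numbers, the node takes the larger one. If both have number $j$, the node has number $j+1$. We write $s$ for the Strahler number of the root.

By induction, $s\le\log n$. At each internal node $v$, choose a child of largest Strahler number as the *main child*, and call the other the *side child*. We always denote these by $u$ and $w$, respectively. The Strahler number of $w$ is smaller than that of $v$, so a path from the root to a leaf enters at most $s$ side children.

The edges to main children partition the nodes into paths, which we call *spines*. A spine starts at a leaf and ends at the root or at a side child.

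A *setting* of $v$ is an assignment to the leaves under $v$. A *context* of $v$ is an assignment to all other leaves. We write $x_v$ for the setting of $v$ in $x$. For a function $F$ on $X$, we write $F(a,b)$ for its value on setting $a$ and context $b$. Juxtaposition joins partial assignments. For example, if $p$ is a setting of $u$ and $b$ is a context of $v$, then $pb$ is a context of $w$.

*Definition 4.* A function $F:X\to[0,1]$ is *$(r,\eta)$-compressible on $T$* if each input has at most $r$ values and, at each internal node, the matrix $F(a,b)$ is entrywise within $\eta$ of a real matrix of rank at most $r$.

**LEMMA 2** *The target of a stochastic determination tree is $(r,0)$-compressible on that tree.*

**Proof:** Let $A_v$ be the attribute at $v$. The setting of $v$ affects the root only through $A_v$, so
$$f(a,b)=\sum_{j}\Pr[A_v=j\mid a]\;\Pr[\text{the root is }1\text{ when }A_v\text{ is set to }j\text{ in context }b].$$
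The sum has at most $r$ terms. □

## 5. New Settings and Distinguishing Contexts

In a deterministic Boolean tree, two settings control a node and one context observes it. Here we need a collection of each. This section defines when a setting or context is worth adding to its collection, and bounds how often that can happen.

Fix an $(r,\eta)$-compressible function $F$, where $1/\eta$ is a positive integer, and fix an integer $K\ge3$.

A *combination* $\mu$ at $v$ is a formal linear combination of settings of $v$. Its weights may be negative, and $\|\mu\|$ is the sum of their absolute values. A single setting is a combination of norm 1. We define $F(\mu,b)$ by linearity. Combinations at $u$ and $w$ have a product $\mu_u\otimes\mu_w$ at $v$, obtained by joining settings and multiplying weights. Its norm is $\|\mu_u\|\,\|\mu_w\|$.

*Definition 5.* A setting $a$ is *new* for a set $P$ of settings if no combination $\mu$ supported on $P$ satisfies both $\|\mu\|\le K$ and $|F(\mu-a,b)|\le3K\eta$ for all contexts $b$.

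*Definition 6.* A context $b$ is *distinguishing* for a set $S$ of contexts if there are a combination $\rho$ with $\|\rho\|\le2K^2$ and a number $\theta\ge6K\eta$ such that
$$|F(\rho,b')|\le(K+2)\theta\quad\text{for all }b'\in S,\qquad |F(\rho,b)|>(3K^2-K)\theta .$$

Thus a distinguishing context shows some effect much more strongly than all the known contexts do.

For $Z\subseteq[-1,1]^r$ and a fixed $0<\xi\le1$, let $C(Z)$ be the convex hull of $[-\xi,\xi]^r\cup Z\cup(-Z)$.

**LEMMA 3** *Let $z_1,\dots,z_m\in[-1,1]^r$ satisfy $z_i\notin K\cdot C(\{z_1,\dots,z_{i-1}\})$ for all $i$. Then $m\le r\,e^{3r/K}\log(1/\xi)$.*

**Proof:** Let $C$ and $C'$ be the hulls before and after $z_i$ is added, and let $t=2/(K+1)$. The set $C'$ contains both $C$ and $tz_i+(1-t)C$. These two sets are disjoint. Otherwise the symmetry and convexity of $C$ would give $tz_i\in(2-t)C$, that is, $z_i\in KC$.

The volume therefore grows by a factor of at least $1+(1-t)^r$. Moreover,
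$$\log\big(1+(1-t)^r\big)\ge(1-t)^r=\Big(1+\frac2{K-1}\Big)^{-r}\ge e^{-3r/K}.$$
The volume starts at $(2\xi)^r$ and never exceeds $2^r$. □

**LEMMA 4** *Let $N=r\,e^{3r/K}\log(2r/\eta)$. At any internal node, a sequence of settings, each new for the set of its predecessors, has length at most $N$. The same holds for a sequence of contexts, each distinguishing for the set of its predecessors.*

**Proof:** Let $M$ be a matrix of rank at most $r$ that is within $\eta$ of $F$ at this node. Its entries lie in $[-2,2]$. Among its rows, choose a basis of the row space that has maximum volume. By Cramer's rule, every row is a linear combination of these rows with coefficients in $[-1,1]$. Hence we can write
$$M(a,b)=2\langle\alpha(a),\beta(b)\rangle,\qquad \alpha(a),\beta(b)\in[-1,1]^r .$$
Extend $\alpha$ linearly to combinations, and take $\xi=\eta/(2r)$.

Suppose that $\alpha(a)\in K\cdot C(\alpha(P))$. Then there is a $\mu$ supported on $P$ with $\|\mu\|\le K$ and $\|\alpha(\mu-a)\|_\infty\le K\xi$. For every context $b$,
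$$|F(\mu-a,b)|\le2rK\xi+(K+1)\eta\le3K\eta .$$
So $a$ is not new for $P$. The first claim now follows from Lemma 3.

For the second claim, let $\rho$ and $\theta$ witness that $b$ is distinguishing for $S$. Consider the linear function $z\mapsto2\langle\alpha(\rho),z\rangle$. Its absolute value is at most $2K^2\eta$ on $[-\xi,\xi]^r$, and at most $(K+2)\theta+2K^2\eta$ on $\pm\beta(S)$. If $\beta(b)$ belonged to $K\cdot C(\beta(S))$, we would have
$$|F(\rho,b)|\le K\big((K+2)\theta+2K^2\eta\big)+2K^2\eta\le\frac{4K^2+7K}{3}\,\theta\le(3K^2-K)\theta ,$$
where we used $2K^2\eta\le K\theta/3$. This contradicts Definition 6. Hence Lemma 3 applies to the vectors $\beta(b)$ as well. □

## 6. The Learning Algorithm

We first describe an algorithm that can ask for the values of a compressible function $F$. Later, $F$ will be the table of empirical frequencies obtained from MEMBER.

At each internal node $v$ the algorithm keeps a set $P_v$ of settings and a set $S_v$ of contexts. Both are initially empty. At a leaf, $P_v$ contains all values of the input. Each node also has a tolerance, defined by
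$$\theta_v=6K\eta\ \text{ at a leaf},\qquad \theta_v=\theta_u+3K^2\theta_w\ \text{ at an internal node}.$$
Only the tolerance of the side child is multiplied. Expanding the recurrence as a sum over the leaves gives
$$\theta_{\rm root}\le\Delta:=6Kn(3K^2)^s\eta .$$

### 6.1. Making Predictions

On input $x$, the procedure Predict finds at each node $v$ a combination $\mu_v$, supported on $P_v$, that is intended to behave like $x_v$. At a leaf, $\mu_v=x_v$.

The spines are processed from the bottom up, each after all the spines that hang below it. For one spine, Predict chooses the combinations at all its internal nodes simultaneously, subject to
$$\|\mu_v\|\le K,\qquad |F(\mu_v-\mu_u\otimes\mu_w,\,b)|\le(K+1)\theta_w\quad\text{for all }b\in S_v. \tag{1}$$
The combinations $\mu_w$ at the side children have already been fixed, so (1) is a linear program.

If the program is infeasible, Predict stops and returns 0. Otherwise it rounds the weights of each new $\mu_v$ toward zero, to multiples of $\eta/|P_v|$. This keeps the numbers short when they are passed to the next program. Rounding does not increase norms, and it moves each combination by at most $\eta$ in norm. Since $(K+1)\eta\le\theta_w$, the rounded combinations satisfy
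$$\|\mu_v\|\le K,\qquad |F(\mu_v-\mu_u\otimes\mu_w,\,b)|\le(K+2)\theta_w\quad\text{for all }b\in S_v. \tag{2}$$
If all the programs are feasible, Predict returns $h(x)=F(\mu_{\rm root})$.

The only values of $F$ used here are those of the following forms:

- $F(p,b)$, with $p\in P_v$ and $b\in S_v$;
- $F(pp',b)$, with $p\in P_u$, $p'\in P_w$ and $b\in S_v$;
- $F(p)$, with $p\in P_{\rm root}$.

They are stored with the hypothesis, so Predict makes no queries.

### 6.2. Processing Counterexamples

A *counterexample* is an input $x$ with $|h(x)-F(x)|>\Delta$. The procedure Update in Figure 1 uses a counterexample to enlarge one of the sets. The procedure Descend traces an error down the tree until it finds a node whose contexts are inadequate.

```
01 procedure Update(x)
02   run Predict(x)
03   if all its programs are feasible then
04     Descend(root, empty context); return
05   let v_0, v_1, ..., v_m be the infeasible spine, from its leaf upward
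06   μ*_{v_0} := x_{v_0}
07   for i = 1, ..., m
08     Z := S_{v_i}
09     if i < m then add to Z all contexts x_w b, where w is the
10       side child of v_{i+1} and b is in S_{v_{i+1}}
11     find μ*_{v_i} supported on P_{v_i}, of norm at most K, with
12       |F(μ*_{v_i} - x_{v_i}, b)| ≤ 3Kη for all b in Z
13     if there is none then add x_{v_i} to P_{v_i}; return
14   find v in {v_1, ..., v_m}, b in S_v and p in P_u with
15     |F(μ_w - x_w, pb)| > θ_w
16   Descend(w, pb)
17 end Update

18 procedure Descend(v, b)
19   if |F(μ_u - x_u, x_w b)| > θ_u then Descend(u, x_w b)
20   else if |F(μ_w - x_w, pb)| > θ_w for some p in P_u
21     then Descend(w, pb)
22   else add b to S_v
23 end Descend
```

*Figure 1.* Processing a counterexample. In lines 14–22, $u$ and $w$ are the main and side children of $v$.

### 6.3. Proof of Correctness

We show that each counterexample yields either a new setting or a distinguishing context. Lemma 4 then bounds the number of counterexamples.

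**LEMMA 5** *Suppose that Predict has computed combinations at $v$ and all its descendants, and that $|F(\mu_v-x_v,b)|>\theta_v$. Then Descend$(v,b)$ adds to some set $S_{v'}$ a context that is distinguishing for that set.*

**Proof:** The hypothesis cannot hold at a leaf, and both recursive calls preserve it. The procedure therefore reaches line 22 at an internal node where the hypothesis holds. Call this node $v$ and the context $b$. Let $\rho=\mu_v-\mu_u\otimes\mu_w$. Then
$$\mu_v-x_v=\rho+\mu_u\otimes(\mu_w-x_w)+(\mu_u-x_u)\otimes x_w .$$
Apply $F(\cdot,b)$ to this identity. The test in line 19 failed, so the last term contributes at most $\theta_u$ in absolute value. The test in line 20 failed and $\|\mu_u\|\le K$, so the middle term contributes at most $K\theta_w$. Hence
$$|F(\rho,b)|>\theta_v-\theta_u-K\theta_w=(3K^2-K)\theta_w .$$
Also, $\|\rho\|\le K+K^2\le2K^2$ and $\theta_w\ge6K\eta$. Together with (2), this shows that $b$ is distinguishing for $S_v$. □

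**LEMMA 6** *Given a counterexample, Update adds either a new setting to some $P_v$ or a distinguishing context to some $S_v$.*

**Proof:** If all the programs are feasible, then $|F(\mu_{\rm root}-x)|>\Delta\ge\theta_{\rm root}$, and Lemma 5 applies. If Update returns at line 13, the added setting is new by Definition 5.

In the remaining case, all the combinations $\mu^*$ exist and have norm at most $K$. They cannot satisfy (1), because that program is infeasible. So there are an internal node $v$ on the spine and a context $b\in S_v$ with
$$|F(\mu^*_v-\mu^*_u\otimes\mu_w,\,b)|>(K+1)\theta_w .$$
Write
$$\mu^*_v-\mu^*_u\otimes\mu_w=(\mu^*_v-x_v)+(x_u-\mu^*_u)\otimes x_w+\mu^*_u\otimes(x_w-\mu_w).$$
By lines 06–12, each of the first two terms contributes at most $3K\eta$ in context $b$. Together they contribute at most $\theta_w$, so the third term contributes more than $K\theta_w$. Since $\|\mu_u^*\|\le K$, some $p\in P_u$ has $|F(\mu_w-x_w,pb)|>\theta_w$.

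Thus the search in line 14 succeeds. Predict processed the whole subtree of $w$ before it reached the infeasible spine, so Lemma 5 applies to the call in line 16. □

**THEOREM 1** *Let $F$ be $(r,\eta)$-compressible on a binary tree of Strahler number $s$, and let $K\ge3$. With the threshold $\Delta=6Kn(3K^2)^s\eta$, the algorithm receives at most $2nN$ counterexamples, where $N=r\,e^{3r/K}\log(2r/\eta)$. Each call to Predict or Update takes time polynomial in $n$, $N$, $\log K$, and the bit length of the values of $F$.*

**Proof:** There are $n-1$ internal nodes. By Lemmas 4 and 6, each of their sets has at most $N$ elements, and every counterexample adds an element. Each call solves $O(n)$ linear programs of size polynomial in $n$ and $N$, and evaluates polynomially many explicit sums. Because of the rounding in Predict, all coefficients have polynomial bit length. □

We can now state the main positive result.

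**THEOREM 2** *Binary stochastic determination trees with $n$ leaves, Strahler number $s$, and at most $r$ values per attribute can be learned in time*
$$(2+r/s)^{O(s)}\cdot\mathrm{poly}\big(n,r,1/\epsilon,\log(1/\delta)\big).$$
*The number of examples, the number of distinct inputs queried, and the size and evaluation time of the hypothesis are polynomial for all $r$ and $s$. The total time is polynomial if $r=O(\log n)$ or $s=O(1)$.*

**Proof:** Take
$$K=3+\lceil r/s\rceil,\qquad 1/\eta=\lceil7Kn(3K^2)^s/\epsilon\rceil .$$
Then $\Delta+\eta\le\epsilon$. Also $e^{3r/K}\le e^{3s}\le n^5$, so $N$ is polynomial in $n$, $r$ and $\log(1/\epsilon)$.

For each input $x$, define $F(x)$ as the average of $\lceil\eta^{-2}\ln(4r^n/\delta)\rceil$ calls to MEMBER$(x)$. The algorithm makes these calls when it first needs $F(x)$, and stores the result. For the analysis, we may regard all of $F$ as drawn in advance. By Hoeffding's inequality and a union bound over at most $r^n$ inputs, $F$ is everywhere within $\eta$ of $f$ with probability at least $1-\delta/2$. In that event $F$ is $(r,\eta)$-compressible, by Lemma 2.

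Run the algorithm of Theorem 1, testing each hypothesis for counterexamples as in Lemma 1. Stop when a test finds none, or when the bound of $2nN$ counterexamples is exceeded. With probability at least $1-\delta$, the final hypothesis is within $\Delta$ of $F$, and hence within $\epsilon$ of $f$, outside a set of probability at most $\epsilon$.

The only cost that can be superpolynomial is the factor $(3K^2)^{2s}$ in the number of repetitions. This factor is $(2+r/s)^{O(s)}$. Finally, $(2+r/s)^s\le2^se^{r/2}\le n\,e^{r/2}$, which is polynomial when $r=O(\log n)$. □

For fixed $s$, the dependence on $r$ is $r^{4s+O(1)}$.

## 7. Boolean Attributes with an Arbitrary Basis

The main theorem of Tadepalli and Russell allows unbounded fan-in. It requires the functions at the nodes to come from a class that remains learnable under negation and projection. This section proves a stochastic counterpart. All attributes are now Boolean, and $T$ need not be binary.

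A *gate* is a function $g:\{0,1\}^k\to[0,1]$ that gives the probability that an attribute is 1. A *basis* is a family of gates with a measure of size. We extend $g$ to $[0,1]^k$ by taking its expectation on independent bits with the given means.

A *channel* is an affine map from $[0,1]$ into itself. A *noisy variant* of $g$ is a function
$$G(\lambda_1,\dots,\lambda_k)=c_0\big(g(c_1(\lambda_1),\dots,c_k(\lambda_k))\big),$$
where the $c_i$ are channels. The deterministic channels are the identity, negation, and the two constants. Noisy variants therefore generalize complements, variable negations, and projections.

*Definition 7.* A basis is *learnable through channels* if there are a deterministic algorithm and a polynomial $B=B(k,L,1/\tau)$ with the following property. Let $1/\tau$ be an integer, let $\Lambda=\{0,\tau,\dots,1\}$, and let $G$ be a noisy variant of a $k$-input gate of size at most $L$. The algorithm can query a function $G':\Lambda^k\to[0,1]$, which may be any function within $1/B$ of $G$. It maintains a hypothesis, which it revises whenever it is given a point of $\Lambda^k$ where the hypothesis differs from $G$ by more than $\tau$. It receives at most $B$ such points, and both revision and evaluation take polynomial time.

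**THEOREM 3** *Suppose that a basis is learnable through channels. Then stochastic determination trees with Boolean attributes and gates of size at most $L$ from that basis can be learned in time $\mathrm{poly}(n,L,1/\epsilon,\log(1/\delta))$, for every shape of tree.*

**Proof:** Let $\tau=1/\lceil23n/\epsilon\rceil$. We use *random* settings and contexts, represented by samplers. If $a$ is a random setting of $v$ and $b$ is an independent random context, let $f(a,b)$ be the expected value of the target. Since $A_v$ is Boolean,
$$f(a,b)=e_b+d_b\,\pi_v(a), \tag{3}$$
where $\pi_v(a)$ is the probability that $A_v=1$ under $a$, and $t\mapsto e_b+d_bt$ is a channel. In particular $|d_b|\le1$.

These values can be estimated with MEMBER. Assume for now that every estimate has the accuracy we request.

*The hypothesis.* Each internal node $v$ stores a random context $b_v$, two random settings $a_v^0,a_v^1$, and numbers $y_v^0\le y_v^1$ in $[0,1]$ with
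$$|y_v^i-f(a_v^i,b_v)|\le\tau .$$
The context is initially arbitrary. At the start, and whenever $b_v$ is replaced, both settings are reset to the same fixed setting, with a common estimate. At a leaf, $a_v^0=0$ and $a_v^1=1$.

Let $a_v(\lambda)$ be the mixture $(1-\lambda)a_v^0+\lambda a_v^1$, and let $y_v(\lambda)=(1-\lambda)y_v^0+\lambda y_v^1$. If $v$ has children $v_1,\dots,v_k$, then by (3) the function
$$G_v(\lambda_1,\dots,\lambda_k)=f\big(a_{v_1}(\lambda_1)\otimes\dots\otimes a_{v_k}(\lambda_k),\,b_v\big)$$
is a noisy variant of the gate at $v$. We run a copy of the basis learner on $G_v$, and answer its queries with stored estimates of accuracy $1/B$. Let $h_v$ be its hypothesis.

To predict on $x$, put $\lambda_v=x_v$ at each leaf. At an internal node, compute $\hat y_v=h_v(\lambda_{v_1},\dots,\lambda_{v_k})$, and choose $\lambda_v\in\Lambda$ to minimize $|y_v(\lambda_v)-\hat y_v|$. The prediction is $h(x)=y_{\rm root}(\lambda_{\rm root})$.

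*Revision.* Suppose that $|h(x)-f(x)|>21n\tau$. Write $\mu_v=a_v(\lambda_v)$ and $\nu_v=\mu_{v_1}\otimes\dots\otimes\mu_{v_k}$.

Start from $x$ and visit the internal nodes from the bottom up, replacing $\nu_v$ by $\mu_v$ at each one. After fewer than $n$ steps we reach $\mu_{\rm root}$, whose value is within $\tau$ of $h(x)$. Some step therefore changes the value of $f$ by more than $20\tau$. Estimate all the intermediate values to within $\tau$, and select a step whose estimated change exceeds $18\tau$. This gives a node $v$ and a random context $b$ with
$$|d_b|\,|\pi_v(\mu_v)-\pi_v(\nu_v)|>16\tau . \tag{4}$$

Let $y$ be an estimate, to within $\tau$, of $f(\nu_v,b_v)=G_v(\lambda_{v_1},\dots,\lambda_{v_k})$. Apply the first of the following cases that holds.

1. If $|y-\hat y_v|>2\tau$, then $h_v$ errs by more than $\tau$ at $(\lambda_{v_1},\dots,\lambda_{v_k})$. Give this point to the basis learner at $v$.

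2. If $y>y_v^1+\tau$, replace $(a_v^1,y_v^1)$ by $(\nu_v,y)$. If $y<y_v^0-\tau$, replace $(a_v^0,y_v^0)$ in the same way.

3. Otherwise $\hat y_v$ is within $3\tau$ of the interval $[y_v^0,y_v^1]$, so $|y_v(\lambda_v)-\hat y_v|\le4\tau$. It follows that
$$|f(\mu_v,b_v)-f(\nu_v,b_v)|\le\tau+4\tau+2\tau+\tau=8\tau .$$
Comparing this with (4) gives $|d_b|>2|d_{b_v}|$. Also, (4) gives $|d_b|>16\tau$. Replace $b_v$ by $b$.

After case 2 or case 3, restart all the basis learners.

*Complexity.* Case 3 occurs at most $1+\log(1/\tau)$ times at a node. While $b_v$ is unchanged, case 2 occurs at most $1/\tau$ times at $v$, because each occurrence lengthens $[y_v^0,y_v^1]$ by more than $\tau$. Between restarts, case 1 occurs at most $B$ times at each node. The total number of revisions is therefore polynomial.

Every stored random setting or context is either fixed or a product of mixtures of previously stored settings. It can be represented with pointers and sampled with at most one choice per node.

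Finally, test the hypotheses as in Lemma 1. For each test input, estimate $f(x)$ to within $\tau$, and revise if the estimated error exceeds $22n\tau$. Such an input has true error greater than $21n\tau$. Every test input with true error greater than $\epsilon\ge23n\tau$ is detected.

We use polynomially many estimates, each of inverse-polynomial accuracy. By Hoeffding's inequality, polynomially many queries make all of them accurate with probability at least $1-\delta/2$. □

**COROLLARY 1** *Theorem 3 applies to the following gates, which may be mixed in one tree:*

*(a) gates computed by a probabilistic automaton with at most $L$ states that reads the children once, in the given order, with transitions that may depend on the position;*

*(b) logistic gates $g(x)=1/(1+e^{-\beta_0-\sum_i\beta_ix_i})$ with real weights satisfying $\sum_{i=0}^k|\beta_i|\le L$.*

Part (a) includes noisy-OR gates, symmetric gates, and explicit tables with at most $L$ entries.

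**Proof:** Regard a noisy variant $G$ as a function on $\Lambda^k$. Consider the tree of Strahler number 1 that reads its arguments in order. In case (a), $G$ has rank at most $L$ at every internal node, by the argument of Lemma 2.

In case (b), assume $L\ge1$. The logistic function is analytic and bounded by 1 in the strip $|\mathrm{Im}\,t|\le\pi/2$. After rescaling $[-L,L]$ to $[-1,1]$, this strip contains the Bernstein ellipse of parameter $1+1/L$. Hence there is a polynomial of degree $d$ that approximates the logistic function on $[-L,L]$ to within $2L(1+1/L)^{-d}$ (Trefethen, 2013, Theorem 8.2). This error is at most $\eta$ for some $d=O(L\log(2L/\eta))$.

At a cut between a prefix and a suffix of the arguments, the input to the logistic function is a sum $U+V$ of independent contributions. The expectation of a polynomial of degree $d$ in $U+V$ has the form $\sum_{j=0}^d\mathbb E[U^j]\,\mathbb E[Q_j(V)]$ for polynomials $Q_j$. The output channel can be absorbed into the polynomial. So $G$ is within $\eta$ of a matrix of rank at most $d+1$.

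In either case, an oracle $G'$ of accuracy $\eta$ is $(r,2\eta)$-compressible with $r=O(L\log(2L/\eta)+1/\tau)$. Apply Theorem 1 with $s=1$ and $K=3r$. Its threshold is $\Delta=O(kr^3\eta)$. An inverse-polynomial choice of $\eta$ gives $\Delta+\eta\le\tau$. An error greater than $\tau$ with respect to $G$ is then a counterexample with respect to $G'$, and Definition 7 is satisfied. □

## 8. Cryptographic Limitations

We now show that the exponent in Theorem 2 must grow linearly with $s$. The results place no restriction on how hypotheses are represented.

Say that $\varphi:\{0,1\}^m\to\{0,1\}$ has a *$t$-pass program* if
$$\varphi(\omega)=\Phi(\omega,\dots,\omega),$$
where $\Phi$ takes $t$ strings of length $m$ and is computed by a deterministic five-state machine. The machine reads its $tm$ bits once, from left to right, and its transitions may depend on the position. By Barrington's (1989) theorem, a Boolean formula of size $\ell$ has a branching program of width five and length $\mathrm{poly}(\ell)$. Giving each instruction its own pass yields a $t$-pass program with $t=\mathrm{poly}(\ell)$.

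The next theorem embeds such a function in a stochastic tree. Experiments on the tree reveal almost nothing beyond values of $\varphi$.

**THEOREM 4** *Let $m\ge2$ and $t,s\ge1$, and let $q\ge2$ be a power of two. There is a binary tree $T$ of Strahler number $s$, depending only on $m,t,s$, with $n$ Boolean inputs, where*
$$3^{s-1}\le n\le3^{s-1}m(t+2).$$
*There is also a map $E:\{0,1\}^m\to\{0,1\}^n$. Both $T$ and $E$ are computable in time $\mathrm{poly}(n)$. After a randomized setup that takes time $\mathrm{poly}(m,q)$ and succeeds with probability at least $1-e^{-m}$, the following holds.*

*For every $\varphi$ with a $t$-pass program, there is a stochastic determination tree on $T$, with $r=180m^2q^5+1$, whose target $f$ satisfies:*

*(a) $f(E(\omega))=\varphi(\omega)$ for every $\omega$;*

*(b) $|f(x)-f^\circ(x)|\le(2/q)^s$ for every $x$, where $f^\circ(x)\in[0,1]$ can be computed in time $\mathrm{poly}(n,q)$ using $3^{s-1}$ membership queries to $\varphi$.*

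**Proof:** See the Appendix.

Theorem 4 lets us run a tree learner using only oracles for $\varphi$. An example $\langle\omega,\varphi(\omega)\rangle$ becomes $\langle E(\omega),\varphi(\omega)\rangle$. A membership query $x$ is answered by a random bit of mean $f^\circ(x)$.

The examples are simulated exactly. Each answer to a query can be coupled with a true answer so that the two differ with probability at most $(2/q)^s$. If the learner makes at most $M$ queries, the simulation therefore departs from a true run with probability at most
$$e^{-m}+M(2/q)^s. \tag{5}$$
When $\epsilon<1/2$ and the learner succeeds, rounding $h(E(\omega))$ predicts $\varphi(\omega)$ with error probability at most $\epsilon$.

**THEOREM 5** *Fix $s\ge1$ and $0\le c<s/5$. Suppose that binary stochastic determination trees of Strahler number $s$ can be learned in polynomial time with at most $r^c\,\mathrm{poly}(n,1/\epsilon,1/\delta)$ membership queries. Then arbitrary Boolean formulas are pwm-predictable. The same conclusion follows if all binary stochastic determination trees can be learned in time $\mathrm{poly}(n,r,1/\epsilon,1/\delta)$.*

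**Proof:** Let $\varphi$ be a formula of size at most $\ell$ on $m$ variables, and assume $\epsilon<1/2$. Add unused variables if necessary so that $e^{-m}\le\delta/3$. Apply Theorem 4 with $t=\mathrm{poly}(\ell)$, and run the learner with confidence parameter $\delta/3$.

The number $n$ is polynomial in $m$ and $\ell$, and does not depend on $q$. The number of queries is therefore
$$M\le q^{5c}\,\mathrm{poly}(m,\ell,1/\epsilon,1/\delta).$$
Since $s-5c$ is a positive constant, some polynomially bounded $q$ gives $M(2/q)^s\le\delta/3$. Then $r$ is polynomially bounded too, and the whole simulation takes polynomial time. By (5), it predicts $\varphi$ with error at most $\epsilon$, except with probability $\delta$.

A polynomial-time learner for all trees satisfies the hypothesis for some fixed $c$ and every $s$. Choosing $s>5c$ proves the last statement. □

Angluin and Kharitonov (1995) showed that Boolean formulas are not pwm-predictable if any one of inverting RSA, deciding quadratic residuosity, or factoring Blum integers is intractable. Under any of these assumptions, the optimal exponent of $r$ lies between $s/5$ and $4s+O(1)$.

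The reduction also applies when $s$ grows. Take $s=\lceil\log\ell\rceil$ and $m,q=\Theta(\ell)$. For constant $\epsilon$ and $\delta$, a tree learner with running time $(nr)^{o(\log nr)}$ then predicts formulas of size $\ell$ in time $\ell^{o(\log\ell)}$.

Our last result shows that very few hidden values suffice for hardness. A *pseudorandom function family in $\mathrm{NC}^1$* is a keyed family of functions from $\{0,1\}^\kappa$ to $\{0,1\}$, each with a formula of size $\mathrm{poly}(\kappa)$. No polynomial-time oracle algorithm may distinguish a randomly keyed member from a random function with non-negligible advantage. Naor and Reingold (2004) construct such families from the hardness of factoring Blum integers, and also from the decisional Diffie–Hellman assumption.

**THEOREM 6** *Suppose that there is a pseudorandom function family in $\mathrm{NC}^1$, and let $\bar r(n)/\log^2n\to\infty$. Then binary stochastic determination trees with $r\le\bar r(n)$ cannot be learned in polynomial time, even for $\epsilon=\delta=1/4$.*

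**Proof:** Suppose there is such a learner. When $r\le n$, its running time is at most $n^c$ for some integer $c$. We construct a distinguisher.

Given an oracle on $\kappa$-bit strings, let $\varphi$ be its restriction to the first $m\le\kappa$ bits, with the other bits set to zero. If the oracle belongs to the family, $\varphi$ has a $t$-pass program with $t=\mathrm{poly}(\kappa)$, where the polynomial does not depend on $m$.

Take $s=\lceil\log\kappa\rceil+1$. Then $3^{s-1}\le3\kappa^2$, and $\kappa\le n\le\kappa^a$ for an integer $a$ that depends only on the family. Now choose
$$m=\lceil(ac+3)\log\kappa\rceil,\qquad q=2^{ac+2}.$$
Since $q$ is constant, $r=O(\log^2 n)$. Thus $r\le\min(n,\bar r(n))$ for large $\kappa$.

Simulate the learner with $\omega$ uniformly distributed. Then draw a fresh uniform $\omega$, and accept if the rounded value of $h(E(\omega))$ equals $\varphi(\omega)$. Reject if either learning or evaluation exceeds its time bound.

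If the oracle belongs to the family, (5) is at most $e^{-m}+\kappa^{ac}\kappa^{-(ac+1)}=o(1)$. The acceptance probability is then at least $9/16-o(1)$.

If the oracle is a random function, the simulation inspects at most $3\kappa^{ac+2}$ of the $2^m\ge\kappa^{ac+3}$ values of $\varphi$. The acceptance probability is then at most $1/2+o(1)$. This contradicts pseudorandomness. □

These lower bounds concern the precision of experiments. If an oracle supplies $f(x)$ to $O(s\log r+\log(n/\epsilon))$ bits, the proof of Theorem 2 gives a polynomial-time learner for every tree. On the other hand, for large $q\ge m$, the function $f^\circ$ is an oracle accurate to $\Omega(s\log r)$ bits, and learning from it is as hard as learning $\varphi$.

## 9. Related Work

The problem comes from Tadepalli and Russell (1998). Section 7 follows their plan of running a basis learner at each node and simulating its oracle through controlled experiments. The stochastic case requires settings and contexts to be improved repeatedly, since a node may never be fully controllable or observable.

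Tables of settings and contexts go back to Angluin's (1987) algorithm for finite automata. Weighted versions were given by Beimel et al. (2000) for words, and by Habrard and Oncina (2006) and Marušić and Worrell (2015) for trees. Capelli et al. (2026) adapt Angluin's algorithm to tree decision diagrams. These algorithms use exact answers. Theorem 5 shows that, under cryptographic assumptions, no modification of the tree algorithms can work with sampled answers in polynomial time.

Schapire (1994) learns a class of probabilistic read-once formulas under product distributions. Mossel and Roch (2006) learn latent tree distributions from samples when the transition matrices are sufficiently far from singular. Angluin et al. (2009) study probabilistic circuits with queries that can set internal wires. Our results allow arbitrary distributions and tables, with access only to the inputs and the root.

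The closest algorithmic work concerns sequences. Kakade et al. (2023) and Liu and Moitra (2024) learn low-rank sequence distributions from conditional samples. Golowich, Liu, and Shetty (2025) learn models of approximately low logit rank from logit queries. We take from Liu and Moitra the idea of controlling error by optimization at prediction time. We take from Golowich et al. the use of one linear program for bounded coefficients along a whole sequence, together with a potential argument for adding tests. We claim no novelty for these devices on a single spine. The factorization in Lemma 4 is the usual barycentric spanner (Awerbuch & Kleinberg, 2008).

On a tree, the consistency conditions are bilinear. The additions in Sections 5 and 6 are the decomposition into spines, the tracing of infeasibility into side subtrees, and the tradeoff in $K$ that gives polynomial time for $r=O(\log n)$.

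Error amplification also appears in tensor interpolation. Savostyanov (2014) bounds the maximum-norm error of interpolating a tensor train by a factor whose exponent is logarithmic in the number of inputs. His bound involves a condition number and assumes that maximum-volume index sets are available. Theorem 1 has no condition number, and finds its sets from counterexamples.

In the lower bound, repeating an input so that an automaton can simulate a harder computation is a device of Pitt and Warmuth (1990), also used by Kearns and Valiant (1994). Angluin and Kharitonov (1995) neutralize membership queries by checking that the copies agree. Tadepalli and Russell do the same for determination graphs. A tree with few values per attribute cannot perform that check exactly, and a single random checksum fails often enough for a learner to exploit it. Our construction interleaves checksums with majority votes, so that a useful query must defeat $s$ checks at once. The three-branch induction in Lemma 7 resembles the standard lower bound for the pathwidth of trees (Ellis, Sudborough, & Turner, 1994).

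## 10. Conclusions and Future Work

Controlled experimentation extends to stochastic determination trees when the hidden attributes have few values. For Boolean attributes it extends to every basis that is learnable through channels. In general, polynomially many distinct experiments suffice, but the total number of trials has an exponent linear in the Strahler number. Under standard cryptographic assumptions, this cannot be avoided.

Several questions remain. We have not closed the gap between $r=O(\log n)$, where learning takes polynomial time, and $r=\omega(\log^2n)$, where it conditionally does not. The constant in the exponent lies between $1/5$ and 4. Our hard trees contain long chains, so the lower bounds do not cover trees of logarithmic depth. Finally, our algorithms are given the tree. It would be useful to know whether Theorem 3 holds for natural bases when the tree must also be found.

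## Appendix

**Proof of Theorem 4.** We choose the checksums, build the tree, and then analyze arbitrary queries.

*Checksums.* Let $Q=6qm$. The setup draws $Q$ independent, uniformly random linear maps
$$H_1,\dots,H_Q:\mathbb F_2^m\to\mathbb F_2^{\log q}.$$
For a fixed nonzero vector, the number of maps that send it to zero is binomial with mean $6m$. By the Chernoff bound, it exceeds $12m$ with probability at most $e^{-2m}$. A union bound shows that, with probability at least $1-e^{-m}$,
$$\Pr_\sigma[H_\sigma(z)=H_\sigma(z')]\le2/q\qquad\text{for all }z\ne z', \tag{6}$$
where the *seed* $\sigma$ is uniform in $\{1,\dots,Q\}$. Fix maps with this property. The maps are part of the conditional probability tables. The seeds are drawn afresh inside the tree on every run.

*The tree.* The inputs are divided into strings of $m$ bits. The map $E$ sets every string to $\omega$. To *read* a string means to extend a chain by $m$ nodes, each having the previous node and one new input as its children. At the very start of a chain, the first input serves as the previous node. Since $H_\sigma$ is linear, it can be computed during reading by keeping a partial sum with $q$ possible values.

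The parts of the tree pass *messages* $(\sigma,H_\sigma(z),c)$. Here $\sigma$ is a fresh seed, $z$ is a designated string of the part, called its *top string*, and $c$ is a bit or a count. There is also a special value FAIL. It is produced by any unsuccessful check and is passed on by every later node.

A *level-1 block* reads $t$ strings $z^1,\dots,z^t$ and runs the machine for $\Phi$ on them. It draws two seeds $\sigma'$ and $\sigma$, and checks that all $t$ strings have the same checksum under $\sigma'$. It sends
$$\big(\sigma,\;H_\sigma(z^1),\;\Phi(z^1,\dots,z^t)\big).$$
Its top string is $z^1$. It needs to store two seeds, three checksums, and one of five machine states.

A *junction* receives two messages $(\sigma_1,y_1,c_1)$ and $(\sigma_2,y_2,c_2)$ at a binary node, and continues as follows.

1. It reads a string $z$, and checks that $H_{\sigma_1}(z)=y_1$ and $H_{\sigma_2}(z)=y_2$.
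2. It discards $\sigma_2$ and draws a fresh seed $\sigma$.
3. It reads a string $z'$, and checks that $H_{\sigma_1}(z')=y_1$.
4. It sends $(\sigma,H_\sigma(z'),c_1+c_2)$. Its top string is $z'$.

In step 1 it suffices to store $y_1$ and the two differences between $y_i$ and the corresponding partial checksum. A junction therefore stores at most two seeds, three checksums, and a count. The count will never exceed 3.

For $j\ge2$, a *level-$j$ block* contains three level-$(j-1)$ blocks. One junction joins the first two, and a second junction joins the result to the third. The final count is replaced by 1 if it is at least 2, and by 0 otherwise.

The tree $T$ is a level-$s$ block whose last node outputs only the bit, with FAIL replaced by 0.

A level-1 block has Strahler number 1. In a higher block, the first junction increases the Strahler number by one, and the second leaves it unchanged. So $T$ has Strahler number $s$. It contains $3^{s-1}$ level-1 blocks and $3^{s-1}-1$ junctions, which gives the stated bounds on $n$. Every attribute has at most
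$$5Q^2q^3+1=180m^2q^5+1$$
values.

*The target.* Every seed except the last belongs to exactly one *test*, which requires a certain set of strings to have equal checksums under that seed. There are three kinds of test:

- the $t$ strings of a level-1 block;
- the top string of a junction's first argument, together with the junction's strings $z$ and $z'$;
- the top string of a junction's second argument, together with the junction's string $z$.

We assign a test to the level-1 block or junction that performs it. A test is *violated* by $x$ if its strings are not all equal. The tests performed within a block connect all the strings of that block. If none of them is violated, those strings are all equal.

Let $\Pi(x)$ be the probability that all the tests pass. The seeds are independent, so $\Pi(x)$ is the product of the passing probabilities of the individual tests. Each factor can be computed by trying all $Q$ seeds. By (6), if $x$ violates at least $j$ tests, then $\Pi(x)\le(2/q)^j$.

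Let $R(x)$ be the recursive majority of the bits $\Phi(z^1,\dots,z^t)$ of the level-1 blocks. Then
$$f(x)=\Pi(x)R(x).$$
Define $R^\circ(x)$ in the same way, but with each of these bits replaced by $\varphi(z^1)$. Put
$$f^\circ(x)=\Pi(x)R^\circ(x).$$
This value can be computed in time $\mathrm{poly}(n,q)$, with one query to $\varphi$ for each level-1 block.

On the input $E(\omega)$, no test is violated and every level-1 bit equals $\varphi(\omega)$. This proves (a). For (b), define $R$ and $R^\circ$ for each block as above.

**LEMMA 7** *If $R\ne R^\circ$ at a level-$j$ block, then at least $j$ tests performed within that block are violated.*

**Proof:** We use induction on $j$. At level 1, the inequality $\Phi(z^1,\dots,z^t)\ne\varphi(z^1)$ implies that the strings are not all equal.

Let $j\ge2$. At least one of the three sub-blocks has $R\ne R^\circ$. If two of them do, they contain at least $2(j-1)\ge j$ violated tests.

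Otherwise exactly one does, and it contains at least $j-1$ violated tests. Changing its bit changes the majority, so the other two sub-blocks have opposite bits. Suppose that no test were violated in those two sub-blocks or in the two junctions. Then all the strings of those two sub-blocks would equal a single string $\omega$, and both bits would equal $\varphi(\omega)$. This is a contradiction, so there is one more violated test. □

If $R(x)=R^\circ(x)$ at the root, then $f(x)=f^\circ(x)$. Otherwise Lemma 7 gives at least $s$ violated tests, and
$$|f(x)-f^\circ(x)|=\Pi(x)\le(2/q)^s .$$
This proves (b). □
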